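# Constant-Gap Control and Optimal Learning Exponents for One-Warehouse Multi-Store Systems with Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-stock one-warehouse multi-store (OWMS) problem, the sharpest guarantees are logarithmic in the horizon. They compare a policy with a fluid relaxation and require regular demand densities. We study the problem against its exact dynamic optimum, without density conditions. When the demand law is known, a policy built from a dynamic program with one state variable loses at most an explicit constant, for every law, horizon and initial stock. When the law is unknown and sales are censored, we identify a modulus that governs the cost of learning. One policy meets the resulting bound for every bounded law. For independent stores at which zero demand is possible, a local minimax lower bound shows that its regret exponent is optimal, law by law. For generic discrete demand its regret is polylogarithmic at every stock level, although exact fluid re-solving can lose order $\sqrt T$.

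## 1. Introduction

A warehouse that receives a single delivery must divide it among stores over a selling season. Stock sent to a store stays there until it sells, so the exact dynamic program carries a state variable for every location (Jackson 1988). Policies are therefore usually designed and evaluated through a fluid relaxation.

Lyu (2026) showed that the fluid re-solving path can be tracked from censored sales with $O(\log T)$ regret. That result requires every demand density to be bounded above and away from zero, which excludes count data. The restriction reflects a real obstacle. For discrete demand, even a manager who knows the law and follows the re-solving path can lose $\Omega(\sqrt T)$ relative to the optimal policy (Proposition 2.2).

This leaves two questions. How closely can the exact optimum be approached without solving the high-dimensional program? And which features of demand determine the additional cost of learning?

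### 1.1. Contributions

1. **A constant optimality gap for every demand law.** We give a policy whose loss against the exact optimum is bounded independently of the horizon and the initial stock (Theorem 4.1). Demand may be discrete, unbounded and arbitrarily dependent across stores. The same bound limits the value of free transshipment over the whole season.

2. **Learning without density conditions.** Two-Scale Elimination (TSE) learns from censored sales. Its regret against the exact optimum is controlled by an explicit modulus of the marginal demand laws (Theorem 4.2). The bound is $\widetilde O(\sqrt T)$ for every bounded law, and $O(\log^3T)$ for regular densities and for generic discrete laws.

3. **The optimal exponent, law by law.** For independent stores with positive probability of zero demand, the same modulus gives a lower bound with a matching exponent (Theorem 4.3). Two sources of difficulty emerge. Low density at the optimal stock level is costly only if it occurs at two stores. Unbounded density is costly only if it occurs at all stores (Corollary 4.4).

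The learning bounds match in the exponent, not in their logarithmic factors. Under the density assumptions of Lyu (2026), that paper's $O(\log T)$ learning bound remains sharper than ours.

### 1.2. Related Literature

**OWMS control.** Letting stock move freely between locations is the classical balance relaxation (Clark and Scarf 1960, Federgruen and Zipkin 1984). For finite stock and lost sales, Miao et al. (2022) prove square-root losses for static Lagrangian policies. Chao et al. (2025) reduce the loss to logarithmic order by adaptive readjustment, under regularity conditions. Both analyses compare with a Lagrangian bound. Theorem 4.1 removes the dependence on $T$; its constant is linear in the number of stores. The closest analogue is in dynamic pricing, where Wang and Wang (2022) obtain a constant gap to the optimal policy despite a logarithmic fluid gap. Their model is smooth and has no store inventories.

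**Inventory learning.** Bekci et al. (2023) obtain square-root regret for OWMS by nested binary searches, and Lyu (2026) obtains logarithmic regret. We use Lyu's model and its view of expected sales as the consumed resource. Separating a target from the implemented stock level goes back at least to Huh and Rusmevichientong (2009). Besbes and Muharremoglu (2013) study how discreteness interacts with censoring in the newsvendor problem.

**Degenerate resource allocation.** When requests are seen before decisions are made, degeneracy can make re-solving lose $\Omega(\sqrt T)$ (Bumpensanti and Wang 2020). Constant regret remains possible with finitely many request types (Vera and Banerjee 2021, Li and Zhang 2026). Besbes et al. (2025) find a spectrum of rates relative to hindsight in the multisecretary problem. Our midpoint rule is related to their conservativeness with respect to gaps, and one exponent in Corollary 4.4 has the same form as theirs. Here stock is placed before demand is seen, so the hindsight optimum is generally a linear distance away and cannot serve as the benchmark.

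**Organization.** Section 2 defines the model and the modulus. Section 3 gives the policies. Section 4 states the results and proves the upper bounds, and Section 5 concludes. The appendices prove the lemmas, the lower bound and the examples.

**Notation.** Let $T\ge2$, $L=\lceil\log T\rceil$ and $n_t=T-t+1$. The operations $\wedge,\vee$ and vector inequalities are coordinatewise.

## 2. Problem Formulation

There are $N$ initially empty stores and a warehouse holding $W=\gamma T$ divisible units. In period $t$, store $i$ holds $I_{i,t}$ and the whole system holds $C_t$. The manager chooses levels $Y_t\ge I_t$ with $\sum_iY_{i,t}\le C_t$, and then observes the sales $D_{i,t}\wedge Y_{i,t}$. The state becomes
$$I_{i,t+1}=(Y_{i,t}-D_{i,t})^+,\qquad C_{t+1}=C_t-\sum_iD_{i,t}\wedge Y_{i,t}.$$
The nonnegative demand vectors are i.i.d. over time, with an arbitrary joint law $F$. Write $G_i(u)=\mathbb P(D_i>u)$ and $m_i(y)=\int_0^yG_i(u)\,du$.

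A sale at store $i$ earns $a_i>0$, and a leftover unit costs $h_i>0$ per period. The expected one-period profit is
$$\rho(y)=\sum_{i=1}^N\big[(a_i+h_i)m_i(y_i)-h_iy_i\big].$$
With $a_i=b_i-c_i$, maximizing profit is the cost problem of Lyu (2026), up to a policy-independent constant.

Let $\mathrm{OPT}_T$ be the supremum of $\mathbb E\sum_t\rho(Y_t)$ over feasible policies that know $F$ and may even observe past demands. Define
$$\mathrm{Reg}_T(\pi)=\mathrm{OPT}_T-\mathbb E^\pi\sum_{t=1}^T\rho(Y_t).$$

Set $\Lambda=\max_ia_i$, $h=\min_ih_i$, $p_i=h_i/(a_i+h_i)$ and $p=\min_ip_i$. The smallest newsvendor level is $z_i=\inf\{u\ge0:G_i(u)\le p_i\}$. Store $i$'s expected profit is nondecreasing below $z_i$ and nonincreasing above it. Moreover,
$$\mathbb P(D_i\ge z_i)\ge p. \tag{1}$$
Let $Z$ be any positive number with $Z\ge\sum_iz_i$. Only the learning results use the next condition.

**Assumption 2.1.** A bound $M$ with $D_i\le M$ is known, $\mathbb ED_i>0$ for all $i$, and $0\le\gamma\le NM$. In this case we take $Z=NM$.

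**Bids and prices.** Call $(i,u)$ a *unit*, and say that $y$ *stocks* it if $u<y_i$. Give units the mass $d\nu=G_i(u)\,du$, which measures expected sales. The *bid* of a unit is its profit per expected sale,
$$q_i(u)=a_i+h_i-h_i/G_i(u).$$
Bids are nonincreasing and right-continuous in $u$. Where $G_i=0$, we set $q_i=-\infty$ and $q_iG_i=-h_i$.

For bookkeeping, add a store $0$ with $G_0\equiv1$, $q_0\equiv0$ and $z_0=0$. Its level $y_0$ is stock written off in the period. Physical actions have $y_0=0$. Put
$$S(y)=y_0+\sum_{i=1}^ND_i\wedge y_i,\qquad m(y)=\mathbb ES(y).$$
Then $m(y)$ is the mass stocked by $y$, and $\rho(y)$ is the integral of $q$ over the stocked units.

The *fluid price* at rate $x\ge0$ is
$$\psi(x)=\min\{\mu\in[0,\Lambda]:\nu(q>\mu)\le x\},$$
and we set $\psi(x)=\Lambda$ for $x<0$. It is nonincreasing and satisfies
$$\nu(q>\psi(x))\le x^+\le\nu(q\ge\psi(x)). \tag{2}$$

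For $\mu\in[0,\Lambda]$, call $(\mu,y)$ an *$\eta$-pair* if every stocked unit bids at least $\mu-\eta$ and every other unit bids at most $\mu+\eta$. In a $0$-pair, $y$ maximizes $\rho-\mu m$, so it solves the fluid problem at rate $m(y)$.

**The modulus.** Let $\mathcal S(\delta)$ be the set of $y$ that belong to some $\delta$-pair and satisfy $|m(y)-\gamma|\le\delta$. With the diameter taken in $\ell_1$, define
$$\omega_1(\delta)=\delta\operatorname{diam}\mathcal S(\delta),\qquad
\omega_2(\delta)=\int\big(\min\{q-\psi(\gamma+\delta),\ \psi(\gamma-\delta)-q\}\big)^+d\nu .$$
The first term measures the cost of not knowing where to place stock. The second measures the cost of not knowing how fast to sell it. Set
$$\omega=\omega_1+\omega_2,\qquad
\Gamma_T=\sum_{k\ge0:\ 4^k\le T}4^k\omega(2^{-k}),\qquad
\chi=\limsup_{\delta\downarrow0}\frac{\log(\omega(\delta)/\delta^2)}{\log(1/\delta^2)}.$$

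Both $\omega_1$ and $\omega_2$ are nondecreasing. By (2), the units contributing to $\omega_2(\delta)$ have mass at most $2\delta$. Also, $\mathcal S(\delta)$ contains fluid solutions of masses $\gamma$ and $\gamma+\delta$. Under Assumption 2.1, therefore, $\delta^2\le\omega(\delta)=O(\delta)$ for bounded $\delta$, and $0\le\chi\le1/2$.

The following example explains why we do not track the fluid path.

**Proposition 2.2.** Let $N=1$, $a_1>h_1$, $\gamma=1/2$, and let demand be uniform on $\{0,1\}$. The policy that knows $F$ and always orders as close as feasible to the fluid solution at rate $C_t/n_t$ has regret $\Omega(\sqrt T)$.

## 3. Pooled-Value Control and Two-Scale Elimination

Both policies use one **stopping rule**: the first time the prescribed levels satisfy $\sum_iY_{i,t}>C_t$, make no shipment in that or any later period.

### 3.1. The Pooled-Value Policy

For $c\in\mathbb R$, define $V_0(0)=0$ and $V_0'(c)=\min\{\Lambda,(\Lambda-hc/Z)^+\}$. Then set
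$$Q_n(c,y)=\rho(y)+\mathbb EV_{n-1}(c-S(y)),\qquad V_n(c)=\max_{0\le y\le z}Q_n(c,y).$$
This program ignores where stock is located and permits an overdraft at a terminal penalty. The slow bend in $V_0$ is what keeps every $V_n$ concave.

In period $t$, the **pooled-value policy** (PV) selects a maximizer $y_t$ of $Q_{n_t}(C_t,\cdot)$ over $[0,z]$ and sets $Y_t=I_t\vee y_t$. Its program has a scalar state, and each Bellman step can be written as a concave maximization (Appendix A.1).

### 3.2. The TSE Recursion

Let $\eta_0$ be the largest power of $1/2$ not exceeding $\min\{h/3,p/64\}$, and set
$$A=3+2Z+\frac Zp+\frac{\Lambda Z}h+\frac{Z^2}8,\qquad B=\max\Big\{Z,\ \frac{4(1\vee\max_ih_i)}{p^2}\Big\},$$
$$H=\lceil128(A^2+B^2)\rceil L,\qquad \varphi=\frac1{132N},\qquad \delta_n=\frac12\sqrt{\frac H{\varphi n}}.$$

TSE chooses targets $y_t\in\mathbb R_+^{N+1}$ and implements
$$Y_{i,t}=I_{i,t}\vee(y_{i,t}+1/T),\qquad i=1,\dots,N.$$
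Sales therefore reveal $D_{i,t}\wedge(y_{i,t}+1/T)$. The policy keeps an account $\widetilde C_{t+1}=\widetilde C_t-S_t(y_t)$, with $\widetilde C_1=W$, where $S_t$ is $S$ evaluated at period-$t$ demand. No stock is physically discarded. A *model* is a tuple $G'$ of survival functions of laws on $[0,M]$, and primes denote quantities computed under it.

**Algorithm 1 (Two-Scale Elimination).**

1. **Warm-up.** Target $M$ at every physical store for $H/\eta_0^2$ periods, or until the horizon ends. Let $\mathcal C$ be the set of models within $\eta_0/(2B)$ of the empirical survival functions in supremum norm.

2. **Start a stage.** Let $n$ be the number of remaining periods and $r=\widetilde C_t/n$. If $\delta_n>\varphi\eta_0^2/(3B)$ or $r<0$, target $0$ until the end. Otherwise set $\eta=\delta=\eta_0$. Repeat Step 3 for $\lfloor\varphi n\rfloor$ periods, discarding the last round's data if it is unfinished. Then start a new stage.

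3. **Run a round.** Let $\mathcal A$ be the set of *candidates* $(\mu,y)$ that are $0$-pairs with $|m'(y)-r|\le\delta$ under some $G'\in\mathcal C$. Let $\underline\mu$ and $\bar\mu$ be the infimum and supremum of their prices.

   - **Narrow round** ($\bar\mu-\underline\mu\le10\eta$). For each $i\ge1$, let $\bar y_i=\sup_{\mathcal A}y_i$, and play a candidate with $y_i>\bar y_i-1/T$ for $H/\eta^2$ periods. Keep the models for which each $G_i'$ is within $\eta/(4B)$ of the corresponding empirical survival function on $[0,\bar y_i]$. Halve $\eta$, then set $\delta\leftarrow\delta\wedge\eta$.
   - **Wide round** ($\bar\mu-\underline\mu>10\eta$). Choose any $G'\in\mathcal C$ and a $0$-pair $(\mu,y)$ for it with $\mu=(\underline\mu+\bar\mu)/2$. Play $y$ for $H/\delta^2$ periods. Keep the models whose expected sales at $y$ are within $\delta/8$ of the observed mean of $S(y)$. Halve $\delta$.

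If $\mathcal C$ becomes empty, TSE targets $0$ from then on. All choices follow fixed universally measurable selection rules.

Here $\eta$ is the accuracy of the bids and $\delta$ is the accuracy of the sales rate. When the price is poorly determined, testing extreme candidates is expensive. The candidates then lie within $O(\delta)$ of one another, so one cautious allocation measures the sales rate of them all.

## 4. Main Results and Regret Analysis

**Theorem 4.1.** For every demand law, every $T$ and every $W\ge0$,
$$\mathrm{Reg}_T(\mathrm{PV})\le V_T(W)-\mathbb E^{\mathrm{PV}}\sum_t\rho(Y_t)\le\Lambda Z\Big(\frac1{p^2}+1+\frac\Lambda{2h}\Big).$$
Moreover, $V_T(W)$ bounds the optimal profit even when transshipments and returns are free.

**Theorem 4.2.** Under Assumption 2.1, for every joint law,
$$\mathrm{Reg}_T(\mathrm{TSE})=O(\Gamma_T\log^2T).$$
The constant depends only on $N$, $M$, the costs and $\min_i\mathbb ED_i$.

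For the converse, let $F^\theta$ be the product law with survival functions $(1+\theta_i)G_i$ on $[0,\infty)$. Define the local minimax regret
$$\mathcal R_T=\inf_\pi\ \sup_{\|\theta\|_\infty\le L/\sqrt T}\mathrm{Reg}_T(\pi;F^\theta),$$
where $\pi$ may know $F$ but not $\theta$.

**Theorem 4.3.** Suppose Assumption 2.1 holds, $\gamma>0$, the stores are independent, and $\mathbb P(D_i=0)>0$ for all $i$. There is $\epsilon>0$ such that, for all large $T$,
$$\mathcal R_T\ge\frac{\epsilon\,T\,\omega(\epsilon/\sqrt T)}{\log T}-\frac{\log^2T}\epsilon ,$$
even if demand is uncensored. Furthermore,
$$\limsup_{T\to\infty}\frac{\log(1+\mathcal R_T)}{\log T}=\chi,$$
and TSE attains this exponent uniformly over the same family, without knowing $F$.

**Corollary 4.4.** Under Assumption 2.1, the following hold.

(i) TSE has regret $O(\sqrt T\log^2T)$ for every law.

(ii) Its regret is $O(\log^3T)$, uniformly in $\gamma$, in either of two cases:

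- each $D_i$ has a density bounded above and away from zero on its support $[0,\bar d_i]$;
- each $D_i$ has finite support, and no two of the stores $0,\dots,N$ share a nonnegative bid value.

(iii) Let $N\ge2$ and $\psi(\gamma)>0$, and let the fluid solution satisfy $y_i^*>0$ for $i\ge1$. Suppose that $|G_i(y_i^*+u)-G_i(y_i^*)|\asymp|u|^{\kappa_i}$ near $u=0$, with $\kappa_1\ge\dots\ge\kappa_N>0$. Then
$$\chi=\max\Big\{0,\ \frac12-\frac1{2\kappa_2},\ \frac{1-\kappa_1}2\Big\}.$$

### 4.1. High-Level Idea of Regret Analysis

We charge each action its Bellman gap in the pooled program.

*The pooling gap* arises because an old target may overstock a store at today's marginal value of stock. We compare today's state with the old state minus a fixed amount $x$. The gaps at these shifted states telescope to at most $\Lambda x$. The targets themselves may jump arbitrarily often.

*The learning gap* arises because the pooled marginal value is unknown. We show that it lies in a short window of fluid prices. Narrow rounds then pay $\omega_1$ and wide rounds pay $\omega_2$.

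*The implementation gap* of TSE is small because its target changes only $O(\log^2T)$ times.

### 4.2. Analytical Setup

**Lemma 4.5.** Each $V_n$ is concave and differentiable, with $\lambda_n:=V_n'\in[0,\Lambda]$. For every maximizer $y$ at $(n,c)$,
$$\lambda_n(c)=\mathbb E\lambda_{n-1}(c-S(y)).$$
In particular, $\lambda_n(c)$ is nonincreasing in $c$ and nondecreasing in $n$.

Since $Q_n(c,y)\le Q_n(c,y\wedge z)$, the gap $g_n(c,y)=V_n(c)-Q_n(c,y)$ is nonnegative for all $y\ge0$. For any bounded nonanticipating sequence with $c_1=W$ and $c_{t+1}=c_t-S_t(y_t)$, telescoping gives
$$\mathbb E\Big[\sum_t\rho(y_t)+V_0(c_{T+1})\Big]=V_T(W)-\sum_t\mathbb Eg_{n_t}(c_t,y_t). \tag{3}$$
Feasible policies have $V_0(C_{T+1})\ge0$, so $\mathrm{OPT}_T\le V_T(W)$. This argument does not use $Y_t\ge I_t$, so it also covers free transshipments and returns.

Define the costs of overstocking and understocking at price $\mu\ge0$ by
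$$\mathrm{Ov}(y;\mu)=\int_{\text{stocked}}(\mu-q)^+d\nu,\qquad \mathrm{Un}(y;\mu)=\int_{\text{not stocked}}(q-\mu)^+d\nu .$$
Write $\mathrm{Ov}_i(y_i;\mu)$ for store $i$'s part of the first integral. It is nondecreasing in both arguments.

**Lemma 4.6.** Suppose $S(y\vee z)\le R$ almost surely. Put $\lambda^{\rm lo}=\lambda_{n-1}(c)$ and $\lambda^{\rm hi}=\lambda_{n-1}(c-R)$. Then
$$\max\{\mathrm{Ov}(y;\lambda^{\rm lo}),\mathrm{Un}(y;\lambda^{\rm hi})\}\le g_n(c,y)\le\mathrm{Ov}(y;\lambda^{\rm hi})+\mathrm{Un}(y;\lambda^{\rm lo}).$$
The last term may be dropped if $y$ dominates a maximizer.

The next two lemmas use Assumption 2.1.

**Lemma 4.7.** Let $n\ge A^2L$ and $\zeta_n=A\sqrt{L/n}$. For every $c$ and every $c'\in[c-2Z-2,c]$, both $\lambda_{n-1}(c')$ and $\lambda_n(c)$ lie in
$$\big[\psi(c/n+\zeta_n)-\Lambda/T,\ \ \psi(c/n-\zeta_n)+\Lambda/T\big].$$

**Lemma 4.8.** Let $0\le\eta,\xi\le\eta_0$.

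(i) For every $x$, there is a $0$-pair $(\psi(x),y)$ with $m(y)=x^+$.

(ii) Let $(\mu,y)$ be an $\eta$-pair. If $m(y)\le x$, then $\psi(x)\le\mu+\eta$. If $m(y)>x$, then $\psi(x)\ge\mu-\eta$.

(iii) Let $(\mu,y)$ and $(\tilde\mu,\tilde y)$ be $\eta$-pairs with $\tilde\mu>\mu+2\eta$. Then $\tilde y\le y$ and $\|y-\tilde y\|_1\le(2/p)(m(y)-m(\tilde y))$.

(iv) Suppose $|G_i(u)-G_i'(u)|\le\xi/B$ and one of the two bids at $(i,u)$ is at least $-\eta_0$. Then both survival probabilities are at least $p/2$, and the bids differ by at most $\xi$. If $|G_i-G_i'|\le\xi/B$ on $[0,y_i]$ for all $i$, an $\eta$-pair $(\mu,y)$ for $G'$ is an $(\eta+\xi)$-pair for $G$.

(v) If $\|G-G'\|_\infty\le\xi/B$, then $|m-m'|\le\xi$ and $\psi(x+\xi)-\xi\le\psi'(x)\le\psi(x-\xi)+\xi$.

### 4.3. Step 1: Bounding the Pooling Gap

We prove Theorem 4.1. First run PV without the stopping rule, allowing the warehouse to overdraw. Then $y_t\le Y_t\le z$ in every period.

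**A telescoping bound at shifted states.** Fix $x\ge0$ and let
$$P_t=V_{n_t}(C_t)-V_{n_t}(C_t-x)\in[0,\Lambda x].$$
By concavity, $V_{n-1}(c)-V_{n-1}(c-x)$ is nonincreasing in $c$. Since $S(Y_t)\ge S(y_t)$, conditioning on the history gives
$$\mathbb E_tP_{t+1}\ge Q_{n_t}(C_t,y_t)-Q_{n_t}(C_t-x,y_t)=P_t+g_{n_t}(C_t-x,y_t).$$
Summing over $t$ and applying Lemma 4.6 yields
$$\sum_t\mathbb E\,\mathrm{Ov}\big(y_t;\lambda_{n_t-1}(C_t-x)\big)\le\Lambda x. \tag{4}$$

**Charging carryover to earlier targets.** Let $\mu_t=\lambda_{n_t-1}(C_t-Z)$. Lemma 4.6 gives $g_{n_t}(C_t,Y_t)\le\mathrm{Ov}(Y_t;\mu_t)$.

For $0\le j<t$, let $E_{i,t,j}$ be the event that $D_{i,s}<z_i$ for all $s\in[t-j,t-1]$. A demand of at least $z_i$ empties store $i$. Hence $Y_{i,t}\le y_{i,t-j}$ for some $j$ such that $E_{i,t,j}$ occurs.

Also, $C_t\ge C_{t-j}-jZ$. Lemma 4.5 therefore gives $\mu_t\le\lambda_{n_{t-j}-1}(C_{t-j}-(j+1)Z)$, and so
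$$\mathrm{Ov}_i(Y_{i,t};\mu_t)\le\sum_{j=0}^{t-1}\mathbf 1_{E_{i,t,j}}\,\mathrm{Ov}_i\big(y_{i,t-j};\lambda_{n_{t-j}-1}(C_{t-j}-(j+1)Z)\big).$$
Each indicator is independent of the factor it multiplies. By (1), its mean is at most $(1-p)^j$. Summing over $i$ and $t$, and using (4) with $x=(j+1)Z$, gives
$$\sum_t\mathbb Eg_{n_t}(C_t,Y_t)\le\sum_{j\ge0}(1-p)^j\Lambda(j+1)Z=\frac{\Lambda Z}{p^2}. \tag{5}$$

**Removing the overdraft.** Consider any overdraft policy with $\sum_iY_{i,t}\le Z'$. Let $\tau$ be the period in which the stopping rule would act, with $\tau=T+1$ if it never does. Because $\rho\le\Lambda m$ and $V_0(c)\le\Lambda c$, on $\{\tau\le T\}$ we have
$$\mathbb E_\tau\Big[\sum_{t\ge\tau}\rho(Y_t)+V_0(C_{T+1})\Big]\le\Lambda C_\tau\le\Lambda Z'.$$
On $\{\tau=T+1\}$, use $V_0\le\Lambda^2Z/(2h)$. Thus
$$\mathbb E\sum_{t<\tau}\rho(Y_t)\ge\mathbb E\Big[\sum_{t\le T}\rho(Y_t)+V_0(C_{T+1})\Big]-\Lambda Z'-\frac{\Lambda^2Z}{2h}. \tag{6}$$
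For PV, take $Z'=Z$. After it stops, its store levels remain in $[0,z]$, where $\rho\ge0$. Combining (3), (5) and (6) proves Theorem 4.1. ∎

### 4.4. Step 2: Bounding the Learning Gap

Run TSE without the stopping rule. We show that
$$\sum_t\mathbb Eg_{n_t}(\widetilde C_t,y_t)=O(L^2\Gamma_T). \tag{7}$$

**An invariant.** At the start of each round, for all $G',G''\in\mathcal C$ and $(\mu,y)\in\mathcal A$,
$$|G_i'-G_i''|\le\eta/B\ \text{ on }[0,y_i]\text{ for all }i,\qquad |m'(y)-m''(y)|\le\delta. \tag{8}$$
The warm-up ensures (8) at the start of every stage. Within a stage, $\mathcal C$ and $\mathcal A$ only shrink. A narrow round reduces the two discrepancies to at most $\eta/(2B)$ and $\delta\wedge(\eta/2)$, so it preserves (8).

Before treating wide rounds, note that (8) and Lemma 4.8(iv) give each candidate the following property:
$$(\mu,y)\text{ is an }\eta\text{-pair with mass within }2\delta\text{ of }r\text{, under every model in }\mathcal C. \tag{9}$$

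In a wide round, choose candidates $y^{\rm up}$ with price below $\underline\mu+\eta$ and $y^{\rm down}$ with price above $\bar\mu-\eta$. Lemma 4.8(iii), applied under the selected model, shows that the played target satisfies $y^{\rm down}\le y\le y^{\rm up}$. The first bound in (8) thus holds on $[0,y_i]$, and the played pair also satisfies (9).

Every candidate price is more than $2\eta$ from the price of $y^{\rm up}$ or of $y^{\rm down}$. Two applications of Lemma 4.8(iii) place every candidate within $16\delta/p$ of $y$. After the round, surviving models differ in mass by at most $\delta/4$ at $y$. At any candidate they therefore differ by at most
$$\delta/4+\eta_0\cdot16\delta/p\le\delta/2.$$
This preserves (8).

**The good event.** Let $\mathcal E$ be the event that the true model always belongs to $\mathcal C$ and that, for every interval $J$ of periods,
$$\Big|\sum_{t\in J}\big(S_t(y_t)-m(y_t)\big)\Big|\le Z\sqrt{2L|J|}.$$
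Each test uses fresh samples, and $H\ge128B^2L$. By the Dvoretzky–Kiefer–Wolfowitz, Hoeffding and Azuma–Hoeffding inequalities, each test and each interval bound fails with probability at most $2T^{-4}$. Hence $\mathbb P(\mathcal E^c)=O(T^{-2})$.

Since $y_0\le W+1$ always, the total gap is at most $O(T^2)$. The event $\mathcal E^c$ thus contributes $O(1)$, and we work on $\mathcal E$.

**The resource rate.** Consider a stage that starts with $n$ periods remaining. Its initial value $\delta=\eta_0$ is at least $\delta_n$. Any smaller value $\delta$ is reached only after a completed round lasting at least $H/(2\delta)^2$ periods. The stage lasts at most $\varphi n$ periods, so $\eta\ge\delta\ge\delta_n$ throughout.

By (9), a narrow round adds at most $2NH/\eta$ to $\sum_t|m(y_t)-r|$, and a wide round adds at most $2H/\delta$. Each dyadic scale is used at most once per type of round. The stage total is therefore at most
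$$4(N+1)H/\delta_n=16(N+1)\varphi n\delta_n.$$
Sales noise adds at most $\varphi n\delta_n$. Since $n_t\ge n/2$, during the stage and at its end we have
$$|\widetilde C_t/n_t-r|\le\delta_n/2. \tag{10}$$

At the first stage, $|r-\gamma|\le ZH/(\eta_0^2n)\le\delta_n/2$. Each stage's $\delta_n$ is at most $1-\varphi/4$ times that of the next stage. Summing (10) gives, at every stage,
$$|r-\gamma|\le(3/\varphi)\delta_n\le1. \tag{11}$$

**The cost of a round.** Put $K=3/\varphi+3$, $\alpha=\psi(r+\delta)$ and $\beta=\psi(r-\delta)$. We have $y_0\le Z+2$, $n_t\ge A^2L$ and $\zeta_{n_t}\le\delta_n/2$. Lemmas 4.6 and 4.7, together with (10), give
$$g_{n_t}(\widetilde C_t,y)\le\mathrm{Ov}(y;\beta)+\mathrm{Un}(y;\alpha)+O(1/T). \tag{12}$$
The true $0$-pairs $(\alpha,y^\alpha)$ and $(\beta,y^\beta)$ from Lemma 4.8(i) are candidates. Hence $\alpha,\beta\in[\underline\mu,\bar\mu]$.

In a narrow round, a unit contributing to $\mathrm{Ov}(y;\beta)$ is stocked by $y$ but not by $y^\beta$, and it satisfies $\beta-q\le11\eta$. The symmetric statement holds for $\mathrm{Un}(y;\alpha)$. By (9) and (11), the vectors $y,y^\alpha,y^\beta$ all lie in $\mathcal S(K\eta)$. The first two terms of (12) thus total at most $22\,\omega_1(K\eta)$.

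In a wide round, put $w=\bar\mu-\underline\mu$, $\alpha_*=\psi(\gamma+K\delta)$ and $\beta_*=\psi(\gamma-K\delta)$. Monotonicity gives $\alpha_*\le\alpha$ and $\beta_*\ge\beta$. Applying Lemma 4.8(ii) to all candidates gives $\alpha_*\le\underline\mu+\eta$ and $\beta_*\ge\bar\mu-\eta$.

A unit contributing to $\mathrm{Ov}(y;\beta)$ has $q\ge\underline\mu+w/2-\eta$. Since $w>10\eta$,
$$\beta-q\le w/2+\eta\le2(w/2-2\eta)\le2(q-\alpha_*),\qquad \beta-q\le\beta_*-q.$$
Thus $\mathrm{Ov}(y;\beta)\le2\omega_2(K\delta)$. Symmetrically, $\mathrm{Un}(y;\alpha)\le2\omega_2(K\delta)$.

**Summation.** Multiply these bounds by the round lengths and sum over dyadic scales, all of which are at least $\delta_n\ge T^{-1/2}$. Each stage costs $O(H\Gamma_T)$, and there are $O(L)$ stages.

The warm-up costs $O(L)$. So does a final segment triggered by the condition on $\delta_n$, which lasts $O(L)$ periods. A final segment triggered by $r<0$ has zero gap by Lemma 4.6, because $\lambda_n(c)=\Lambda$ for $c\le0$. This proves (7).

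### 4.5. Step 3: Bounding the Implementation Gap

Let $e_{i,t}=Y_{i,t}-y_{i,t}-1/T\in[0,M]$. While the target is unchanged, $e_{i,t+1}=(e_{i,t}-D_{i,t})^+$. By Wald's identity, accumulating demand $M$ takes at most $2M/\mathbb ED_i$ periods in expectation.

The target changes $O(L^2)$ times on every path, so
$$\mathbb E\sum_t\sum_{i\ge1}|Y_{i,t}-y_{i,t}|=O(L^2).$$
Profit is Lipschitz in the levels, and $V_0$ is nondecreasing and Lipschitz. Moreover,
$$C_{T+1}\ge\widetilde C_{T+1}-\sum_t\sum_{i\ge1}|Y_{i,t}-y_{i,t}|.$$
Equations (3) and (7) now give
$$\mathbb E\Big[\sum_t\rho(Y_t)+V_0(C_{T+1})\Big]\ge V_T(W)-O(L^2\Gamma_T).$$
Apply (6) with $Z'=Z+N$. Stock left at the stores after stopping has expected holding cost $O(1)$, again by Wald's identity. This proves Theorem 4.2. ∎

## 5. Conclusion

For finite-stock OWMS systems, the location of inventory matters only up to a constant, whatever the demand law. This makes the exact dynamic optimum a usable benchmark. Against it, the cost of learning is governed by near-ties between stores and by the bids inside the window of plausible prices.

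We have not optimized the logarithmic factors, and we make no running-time claim for TSE. Extending the constant gap to several warehouses would need a new argument, because (4) uses the ordering of a scalar resource.

## References

Bekci RY, Gümüş M, Miao S (2023) Inventory control and learning for one-warehouse multistore system with censored demand. *Oper. Res.* 71(6):2092–2110.

Besbes O, Kanoria Y, Kumar A (2025) Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Oper. Res.*; arXiv:2205.09078.

Besbes O, Muharremoglu A (2013) On implications of demand censoring in the newsvendor problem. *Management Sci.* 59(6).

Bumpensanti P, Wang H (2020) A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* 66(7).

Chao X, Jasin S, Miao S (2025) Adaptive Lagrangian policies for a multiwarehouse, multistore inventory system with lost sales. *Oper. Res.* 73(3):1615–1636.

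Clark AJ, Scarf H (1960) Optimal policies for a multi-echelon inventory problem. *Management Sci.* 6(4).

Federgruen A, Zipkin P (1984) Approximations of dynamic, multilocation production and inventory problems. *Management Sci.* 30(1).

Huh WT, Rusmevichientong P (2009) A nonparametric asymptotic analysis of inventory planning with censored demand. *Math. Oper. Res.* 34(1).

Jackson PL (1988) Stock allocation in a two-echelon distribution system or "what to do until your ship comes in." *Management Sci.* 34(7):880–895.

Li M, Zhang J (2026) A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Lyu J (2026) Resource-adaptive primal-dual learning for one-warehouse multi-store systems with censored demand. arXiv:2608.14096.

Miao S, Jasin S, Chao X (2022) Asymptotically optimal Lagrangian policies for multi-warehouse, multi-store systems with lost sales. *Oper. Res.* 70(1).

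Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* 67(3).

Wang Y, Wang H (2022) Constant regret resolving heuristics for price-based revenue management. *Oper. Res.* 70(6).

Zipkin P (2008) On the structure of lost-sales inventory models. *Oper. Res.* 56(4).

## Appendix A. Proofs of the Lemmas

### A.1. Proof of Lemma 4.5

We show inductively that $V_n$ is nondecreasing, $\Lambda$-Lipschitz and concave, and that $V_n(c)+hc^2/(2Z)$ is convex. The last two properties make $V_n$ differentiable with an $(h/Z)$-Lipschitz derivative. All the properties except concavity survive translation, expectation and maximization.

For concavity, we use the standard device of treating sales as decisions (see Zipkin 2008):
$$\widehat V(c)=\max_{0\le y\le z}\mathbb E\max_{0\le s\le D\wedge y}\Big\{\sum_{i\ge1}\big[(a_i+h_i)s_i-h_iy_i\big]+V_{n-1}\Big(c-\sum_{i\ge1}s_i\Big)\Big\}.$$
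This function is concave, and $\widehat V\ge V_n$.

If $a_i\le\lambda_{n-1}(c)$, setting $y_i=s_i=0$ loses at most $a_is_i$ and gains at least $\lambda_{n-1}(c)s_i$. For every other store and every $x\in[0,Z]$,
$$a_i+h_i>\lambda_{n-1}(c)+h\ge\lambda_{n-1}(c-x),$$
so raising $s_i$ to $D_i\wedge y_i$ cannot hurt. Thus $\widehat V=V_n$.

Finally, for a maximizer $y$, the function $Q_n(\cdot,y)$ touches $V_n$ from below at $c$. Their derivatives agree there. ∎

### A.2. Proof of Lemma 4.6

For $y^1\le y^2\le y\vee z$, let $U$ be the set of units stocked by $y^2$ but not by $y^1$. Concavity of $V_{n-1}$ gives
$$\int_U(q-\lambda^{\rm hi})\,d\nu\le Q_n(c,y^2)-Q_n(c,y^1)\le\int_U(q-\lambda^{\rm lo})\,d\nu.$$
For the lower bounds, either remove from $y$ all units bidding below $\lambda^{\rm lo}$, or add all units bidding above $\lambda^{\rm hi}$. For the upper bound, pass from $y$ to $y\wedge y^*$ and then to a maximizer $y^*$. The second move is unnecessary if $y\ge y^*$. ∎

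### A.3. Proof of Lemma 4.7

Fix $0<\vartheta\le p/Z$, so that $(1-p)e^{\vartheta Z}\le1$.

**Upper bound.** Fix $\mu\in[0,\Lambda]$. Let $y^\mu$ stock exactly the units with $q>\mu$, and put $s=m(y^\mu)$. We claim that
$$\lambda_k(c)-\mu\le E_k(c):=\Lambda\exp\{-\vartheta(c-\Lambda Z/h-ks)+k\vartheta^2Z^2/8\}.$$
This holds for $k=0$. For $k\ge1$, let $y$ be a maximizer at $(k,c)$. If $y\le y^\mu$, Lemma 4.5 and Hoeffding's lemma give
$$\lambda_k(c)-\mu\le\mathbb EE_{k-1}(c-S(y^\mu))\le E_k(c).$$
Otherwise $y_i>y_i^\mu$ for some $i$. The left derivative of $Q_k$ in $y_i$ is nonnegative, so
$$\mathbb E\big[a_i+h_i-\lambda_{k-1}(c-S(y));\,D_i\ge y_i\big]\ge h_i\ge(a_i+h_i-\mu)\mathbb P(D_i\ge y_i).$$
Hence $\lambda_{k-1}(c-S(y))-\mu$ has a nonpositive integral over $\{D_i\ge y_i\}$. By (1), this event has probability at least $p$. It follows that
$$\lambda_k(c)-\mu\le(1-p)E_{k-1}(c-Z)\le E_k(c).$$

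**Lower bound.** For $\mu\in(0,\Lambda]$, now let $y^\mu$ stock the units with $q\ge\mu$, up to endpoints, and put $s=m(y^\mu)\le Z$. We claim that
$$\mu-\lambda_k(c)\le\widetilde E_k(c):=\Lambda\exp\{\vartheta(c-ks)+k\vartheta^2Z^2/8\}.$$
The case $k=0$ is immediate. The case $y\ge y^\mu$ follows from Hoeffding's lemma as before.

If $y_i<y_i^\mu\le z_i$, the right derivative is nonpositive, so
$$\mathbb E\big[a_i+h_i-\lambda_{k-1}(c-S(y));\,D_i>y_i\big]\le h_i\le(a_i+h_i-\mu)G_i(y_i).$$
Since $G_i(y_i)\ge p$, we obtain $\mu-\lambda_k(c)\le(1-p)\widetilde E_{k-1}(c)\le\widetilde E_k(c)$.

**Conclusion.** Take $k=n-1$ and $\vartheta=\sqrt{L/n}$, and evaluate both bounds at $c'$. Use $\mu=\psi(c/n-\zeta_n)$ in the first and $\mu=\psi(c/n+\zeta_n)$ in the second. The required upper bound is trivial if $c/n<\zeta_n$, and the required lower bound is trivial if $\mu=0$. Otherwise (2) bounds each exponent by
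$$-AL+2Z+2+\Lambda Z/h+LZ^2/8\le-L.$$
The statement for $\lambda_n(c)$ follows from Lemma 4.5. ∎

### A.4. Proof of Lemma 4.8

(i) Stock all units bidding above $\psi(x)$. Then add units bidding exactly $\psi(x)$ until the mass is $x^+$, which (2) permits.

(ii) Combine (2) with $\nu(q>\mu+\eta)\le m(y)\le\nu(q\ge\mu-\eta)$.

(iii) A unit stocked by $\tilde y$ bids more than $\mu+\eta$, so $y$ stocks it too. Any bid of at least $-\eta_0$ has $G_i\ge h_i/(a_i+h_i+\eta_0)\ge3p/4$. This converts mass into length.

(iv) Since $\xi/B\le p/4$, both probabilities are at least $p/2$. On that range, $G\mapsto h_i/G$ is $B$-Lipschitz. For the statement on pairs, apply this at every $u<y_i$, and at $u=y_i$ when $q_i(y_i)>0$. Monotonicity covers the remaining units.

(v) The mass bound follows from $B\ge Z$. Apply (iv) and (ii) to the $0$-pair for $G'$ supplied by (i). This gives the first price inequality, and exchanging the models gives the second. ∎

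## Appendix B. Proof of Theorem 4.3

Constants here may depend on $F$ and $\gamma$, and $T$ is large. The atoms at zero give $\mathrm{KL}(F^\theta\|F^{\theta'})=O(\|\theta-\theta'\|^2)$ near the origin. Fix a policy, which may observe demand. By Theorem 4.1 and (3), under each $F^\theta$,
$$\mathrm{Reg}_T\ge V_T(W)-\mathbb E\sum_t\rho(Y_t)-O(1)\ge\sum_t\mathbb Eg_{n_t}(C_t,Y_t)-O(1). \tag{13}$$
Superscripts $\pm$ will refer to two perturbed laws.

### B.1. The Cost of Not Knowing the Sales Rate

Let $\delta=\sqrt{L/T}$, $\alpha=\psi(\gamma+\delta)$, $\beta=\psi(\gamma-\delta)$ and $w=\beta-\alpha$. Then $\omega_2(\delta)\le w\delta$. Perturb every store by $\pm\theta$, where $\theta=2(2A+3)\delta/\gamma$.

Choose a constant $K_1$ with $K_1\delta\ge\theta\max_i(a_i+h_i)+\Lambda/T$. We may assume $w\ge2K_1\delta$, since otherwise (16) below is trivial.

The positive perturbation raises bids and the negative one lowers them. By (2),
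$$\nu^+(q^+\ge\beta)\ge(1+\theta)(\gamma-\delta)>\gamma+(2A+1)\delta,$$
$$\nu^-(q^->\alpha)\le(1-\theta)(\gamma+\delta)\le\gamma-(2A+1)\delta.$$
Hence $\psi^+(\gamma+(2A+1)\delta)\ge\beta$ and $\psi^-(\gamma-(2A+1)\delta)\le\alpha$.

Suppose $t\le T/2$ and $|C_t/n_t-\gamma|\le\delta$. Lemmas 4.6 and 4.7 then give
$$g^+_{n_t}(C_t,Y_t)\ge\mathrm{Ov}(Y_t;\beta-K_1\delta),\qquad g^-_{n_t}(C_t,Y_t)\ge\mathrm{Un}(Y_t;\alpha+K_1\delta). \tag{14}$$
The right sides are computed under $F$. To pass to $F$, we used $(q_i^\pm-\mu)G_i^\pm=(a_i+h_i-\mu)(1\pm\theta)G_i-h_i$ and the choice of $K_1$.

Let $\Xi(Y_t)$ be the sum of the two right sides of (14). For every physical action $Y$,
$$\Xi(Y)\ge\omega_2(\delta)-2K_1\delta^2,\qquad \Xi(Y)\ge\frac w2\big(|m(Y)-\gamma|-\delta\big). \tag{15}$$
The first inequality holds because each unit with $\alpha<q<\beta$ contributes at least $\min\{q-\alpha,\beta-q\}-K_1\delta$, whether stocked or not. For the second, $Y$ stocks mass at least $m(Y)-\gamma-\delta$ with $q\le\alpha$. It also omits mass at least $\gamma-\delta-m(Y)$ with $q\ge\beta$.

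Let $t_0=\lfloor\epsilon_1T/L\rfloor$. By Pinsker's inequality, a small constant $\epsilon_1$ makes the law of the first $t_0$ demands under each $F^\pm$ lie within total variation $1/8$ of that under $F$. Let $\tau$ be the first $t\le t_0$ with $|C_t/n_t-\gamma|>\delta$, or $t_0+1$ if there is none.

By the martingale maximal inequality, with $F$-probability at least $3/4$, all partial sums of $S_t(Y_t)-m(Y_t)$ up to $t_0$ have magnitude at most $\delta T/8$. On this event,
$$\sum_{t<\tau}\Xi(Y_t)\ge t_0\big(\omega_2(\delta)-2K_1\delta^2\big).$$
If $\tau>t_0$, this follows from the first inequality in (15). If $\tau\le t_0$, then $|\sum_{t<\tau}(S_t(Y_t)-\gamma)|>\delta T/2$. The second inequality in (15) then bounds the sum below by $w\delta T/8\ge t_0\omega_2(\delta)$.

One of the two components of $\Xi$ accounts for half of this bound with $F$-probability at least $3/8$. It does so with probability at least $1/4$ under the corresponding $F^\pm$. By (13) and (14),
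$$\mathcal R_T\ge\Omega\big((T/L)\,\omega_2(\sqrt{L/T})\big)-O(1). \tag{16}$$

### B.2. The Cost of Not Knowing the Allocation

Let $\delta=\epsilon_2/\sqrt T$ and $\theta=(1+104N/(hp))\delta$. Choose $\epsilon_2\le1$ so small that perturbing any one store by $+\theta$ and by $-\theta$ gives $T$-period laws within total variation $1/2$.

Put $d=\operatorname{diam}\mathcal S(\delta)$. We may assume $d\ge L^2/\sqrt T$, since otherwise (20) below is trivial.

**Finding a near-tie.** Let $(\lambda,y^*)$ be a $0$-pair of mass $\gamma$, with $\lambda=\psi(\gamma)$. Choose $y\in\mathcal S(\delta)$ with $\|y-y^*\|_1\ge d/3$. By Lemma 4.8(iii), its price is within $2\delta$ of $\lambda$. Every unit on which $y$ and $y^*$ differ therefore bids within $3\delta$ of $\lambda$ and has survival probability at least $p/2$.

The total masses differ by at most $\delta$. Hence some physical store $i$ has
$$x:=|m_i(y_i)-m_i(y_i^*)|\ge pd/(13N).$$
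At price $\lambda$, the vectors $y\vee y^*$ and $y\wedge y^*$ form $3\delta$-pairs. Their masses are at least $\gamma+x-\delta$ and at most $\gamma-x+\delta$, respectively. Lemma 4.8(ii) gives $|\psi-\lambda|\le3\delta$ on $[\gamma-x/2,\gamma+x/2]$.

Perturb store $i$ by $\pm\theta$, and put $\sigma=4B\theta$. By Lemma 4.8(v),
$$|\psi^\pm(r)-\lambda|\le\sigma/2\qquad\text{for }|r-\gamma|\le x/4. \tag{17}$$

Let $v(r)$ be the profit of a $0$-pair of mass $r$, and define $v^\pm$ likewise. For every allocation $\tilde y$,
$$v^\pm(\gamma)\ge\rho^\pm(\tilde y)-\psi^\pm(\gamma)\big(m^\pm(\tilde y)-\gamma\big).$$
For the plus sign, take whichever of $y,y^*$ stocks more at store $i$. For the minus sign, take the other. Replacing $\psi^\pm(\gamma)$ by $\lambda$ costs $O(1/T)$.

The perturbation changes $\rho-\lambda m$ by $\pm\theta(a_i+h_i-\lambda)m_i$, and $a_i+h_i-\lambda\ge h-3\delta\ge h/2$. Also, $y$ is within $3\delta d$ of maximizing $\rho-\lambda m$. Thus
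$$v^+(\gamma)+v^-(\gamma)-2v(\gamma)\ge\theta hx/2-3\delta d-O(1/T)\ge\delta d-O(1/T). \tag{18}$$

**Passing to the dynamic optimum.** The fluid value may be far from $\mathrm{OPT}_T$, so we compare policies up to a suitably chosen time and use the pooled value afterward.

Let $[\gamma_1,\gamma_2]$ be the closure of $\{r\in[0,2Z]:|\psi(r)-\lambda|\le\sigma\}$. Its length $\ell$ is at least $x$. Set
$$b=L\sqrt T,\qquad n=\lceil b/\ell\rceil,\qquad T'=T-n,\qquad c_0=n(\gamma_1+\gamma_2)/2.$$
Then $A^2L\le n=O(T/L)$, $b\le n\ell\le2b$ and $|c_0-n\gamma|\le b$. Moreover, $n(\zeta_n+B\theta)=o(b)$ and $\sigma b=O(L)$. Lemmas 4.7 and 4.8(v) yield
$$\begin{aligned}
|\lambda_n^\pm(c)-\lambda|&\le2\sigma&&\text{if }|c-c_0|\le b/4,\\
\lambda_n^\pm(c)&\ge\lambda+\sigma/2&&\text{if }c\le c_0-2b,\\
\lambda_n^\pm(c)&\le(\lambda-\sigma/2)^++\Lambda/T&&\text{if }c\ge c_0+2b.
\end{aligned}$$
When $\gamma_1=0$, the second line uses $\psi=\Lambda$ at negative rates, together with $\lambda<\Lambda$, which the atoms at zero ensure. When $\gamma_2=2Z$, the third line uses $\psi^\pm=0$ above $Z$.

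Define $\Phi(e)=\max\{(\lambda+\sigma/2)e,\ (\lambda-\sigma/2)^+e\}$. Integrating the three bounds, using monotonicity of $\lambda_n^\pm$, gives
$$V_n^\pm(c)\le V_n^\pm(c_0)-\Phi(c_0-c)+O(L),\qquad c\le W. \tag{19}$$

For the policy's actions, define
$$e^\pm=\sum_{t\le T'}\big(m^\pm(Y_t)-\gamma\big),\qquad X^\pm=T'v^\pm(\gamma)-\sum_{t\le T'}\rho^\pm(Y_t)+\Phi(e^\pm).$$
By (17), $\Phi(e)\ge\psi^\pm(\gamma)e$, so $X^\pm\ge0$. Also, $\Phi(e)\ge\lambda e$, $\rho^++\rho^-=2\rho$ and $m^++m^-=2m$. Together with (18), these give on every path
$$X^++X^-\ge T'\big(v^+(\gamma)+v^-(\gamma)-2v(\gamma)\big)\ge T'\delta d-O(1).$$

Put $U^\pm=T'v^\pm(\gamma)+V_n^\pm(c_0)-\lambda(c_0-n\gamma)$. Under $F^\pm$, we have $C_{T'+1}=n\gamma-e^\pm-\xi$, where $\mathbb E\xi=0$ and $\mathbb E|\xi|=O(\sqrt T)$. Using (19) and $\Phi(e+u)\ge\Phi(e)+\lambda u-\sigma|u|$, the policy's profit is at most
$$\mathbb E^\pm\Big[\sum_{t\le T'}\rho^\pm(Y_t)+V_n^\pm(C_{T'+1})\Big]\le U^\pm-\mathbb E^\pm X^\pm+O(L).$$

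For comparison, in the pooled program for $F^\pm$, play for $T'$ periods the $0$-pair of mass $\gamma-(c_0-n\gamma)/T'$ from Lemma 4.8(i). This mass lies in the range of (17). The profit earned is therefore at least
$$T'v^\pm(\gamma)-\lambda(c_0-n\gamma)-O(L).$$
The remaining stock has mean $c_0$ and standard deviation $O(\sqrt T)$. It lies within $b/4$ of $c_0$ except with probability $e^{-\Omega(L^2)}$. The first slope bound now gives $V_T^\pm(W)\ge U^\pm-O(L)$.

By (13), the regret under $F^\pm$ is at least $\mathbb E^\pm X^\pm-O(L)$. The two path laws overlap in mass at least $1/2$, and $X^\pm\ge0$. Hence
$$\mathcal R_T\ge\Omega\big(T\,\omega_1(\epsilon_2/\sqrt T)\big)-O(L^2). \tag{20}$$

### B.3. Matching the Exponents

Equations (16) and (20), with monotonicity of $\omega$, prove the stated lower bound. They also show that the limiting exponent is at least $\chi$.

For the reverse inequality, let $G'$ be the model of any $F^\theta$ in the family, and put $\delta_*=BL/\sqrt T$. For $\delta_*\le\delta\le\eta_0$, Lemma 4.8(iv)–(v) gives $\mathcal S'(\delta)\subseteq\mathcal S(2\delta)$.

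On the units contributing to $\omega_2'(\delta)$, we have $G_i'\le2G_i$, and the integrand exceeds that of $\omega_2(2\delta)$ by at most $2\delta$. These units have $\nu'$-mass at most $2\delta$. Thus
$$\omega'(\delta)\le2\omega(2\delta)+4\delta^2\le3\omega(2\delta).$$
For $\delta<\delta_*$, use $\omega'(\delta)\le\omega'(\delta_*)$. It follows that $\Gamma_T'=O(L^2\Gamma_T)$ uniformly over the family. By Theorem 4.2, the worst regret of TSE on the family is $O(L^4\Gamma_T)\le T^{\chi+o(1)}$. ∎

## Appendix C. Remaining Proofs

### C.1. Proof of Corollary 4.4

Part (i) follows from $\omega(\delta)=O(\delta)$.

For (ii), we show that $\omega(\delta)=O(\delta^2)$ uniformly in $\gamma$. Two members of $\mathcal S(\delta)$ whose prices differ by more than $2\delta$ are $O(\delta)$ apart, by Lemma 4.8(iii). Otherwise they differ only on units whose bids are within $3\delta$ of one price.

In the density case, those units have length $O(\delta)$ at each physical store, and the mass constraint controls store $0$. The bids of a highest-margin store sweep $[0,\Lambda]$ with bounded slope. Hence $\psi$ is Lipschitz, and $\omega_2(\delta)=O(\delta^2)$.

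In the discrete case, for small $\delta$ those units belong to a single store. The mass constraint again gives distance $O(\delta)$. Moreover, $\omega_2(\delta)=0$ once $2\delta$ is below the smallest mass of a positive bid value.

For (iii), put $\lambda=\psi(\gamma)$. The mass of bids within $x$ of $\lambda$, on either side, is of order $x^{1/\kappa_1}$. Hence
$$|\psi(\gamma\pm\delta)-\lambda|\asymp\delta^{\kappa_1},\qquad \omega_2(\delta)\asymp\delta^{1+\kappa_1}.$$
By Lemma 4.8(ii), for small $\delta$ each $y\in\mathcal S(\delta)$ has $y_0=0$ and
$$|y_i-y_i^*|=O\big((\delta+\delta^{\kappa_1})^{1/\kappa_i}\big).$$
Use this bound for $i\ge2$ and the mass constraint for $i=1$. The result is $\operatorname{diam}\mathcal S(\delta)=O(\delta+\delta^{1/\kappa_2})$.

Conversely, move store $2$ by a small multiple of $\delta^{1/\kappa_2}$ and offset the mass at store $1$. This gives a $\delta$-pair at price $\lambda$. Thus $\omega_1(\delta)\asymp\delta^2+\delta^{1+1/\kappa_2}$, and the formula for $\chi$ follows. ∎

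### C.2. Proof of Proposition 2.2

For levels in $[0,1]$, expected profit is $a_1-h_1$ times expected sales. The feasible policy $Y_t=1\wedge C_t$ sells $W\wedge\sum_tD_t$, the most possible.

Under re-solving, let $U_t$ be the demand lost before period $t$, and let $X_t=\sum_{s<t}(D_s-1/2)$. Then
$$\mathrm{Reg}_T\ge(a_1-h_1)\,\mathbb E[U_{T+1};\,X_{T+1}\le0],\qquad C_t=n_t/2-X_t+U_t.$$
The fluid target is $1\wedge(2C_t/n_t)$.

By Donsker's theorem and the law of large numbers, the following hold together with probability bounded away from zero:

- $X_t\ge\sqrt T$ for all $t\in[T/4,T/2]$;
- $X_{T+1}\le0$;
- at least $T/20$ periods in $[T/4,T/2]$ have $D_{t-1}=D_t=1$.

On this event, suppose $U_{T+1}\le\sqrt T/2$. Each period counted in the third condition starts with an empty store and has target at most $1-1/\sqrt T$. It therefore loses at least $1/\sqrt T$ of demand. In either case $U_{T+1}\ge\sqrt T/20$, which proves the claim. ∎
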